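\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Calibration Integrity\\Exact Limits of Defending Federated Learning against Temperature Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temperature scaling attacks let a minority of federated clients distort a model's confidence while leaving its decisions intact. Existing defenses fail against them in experiments, but it has been unknown whether a better defense could succeed. We determine the best performance of any defense when the honest model is calibrated up to an unknown temperature. With $K$ clients, $n$ examples per client, and a fixed fraction $\alpha<1/2$ of attackers drawing temperatures from an arbitrary distribution, the optimal error in the honest log-temperature has order $1/(\sqrt{n\log K}+\log K)$. For $n=o(\log K)$ we also find the exact constant. Against attackers who temper their labels in a $C$-class problem, the optimal error is
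\[
\frac{2+o(1)}{\log K}\,\arctan\!\Big(\frac{\pi}{\log(C-1)}\Big)\arcsin\!\Big(\frac{\alpha}{1-\alpha}\Big).
\]
A similar formula holds for attackers who temper Gaussian logits on clean data. Temperature attacks can therefore be undone, unlike arbitrary Byzantine attacks. However, for fixed $n$, calibration error $\eps$ costs $\exp(\Theta(1/\eps))$ clients, while excess classification error $\eps$ costs $O(1/\eps^2)$. The constant is set by the complex zeros of the softmax normalizer.
\end{abstract}

\section{Introduction}

A classifier's confidence often decides whether a prediction is acted upon or sent to a human. An adversary who controls that number can disable a safeguard without changing a single predicted label.

Lee et al.~\cite{lee} showed that federated learning (FL) gives clients this power. In their \emph{Temperature Scaling Attack} (TSA), a malicious client divides its logits by a temperature during local training. The global model becomes over- or under-confident, while its accuracy barely moves. The distortion survived the robust aggregators and post-hoc calibrators that they tested. They concluded that calibration is an attack surface of its own and called for defenses designed for it.

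These experiments admit two readings. The tested defenses may simply be the wrong ones, since an attacker with one scalar at its disposal looks far weaker than a Byzantine client. Alternatively, the information needed to restore calibration may be missing from what the clients send. Deciding between the two requires a bound on every possible defense, together with a defense that meets it.

We provide both. The honest temperature can be recovered against any distribution of attacker temperatures, so the error floor of Byzantine learning disappears. However, the error decreases only logarithmically with the number of clients. Our contributions are as follows.

\noindent\textbf{Optimal error at every local sample size:} The minimax error has order $1/(\sqrt{n\log K}+\log K)$, uniformly in $n$ (Theorem~\ref{thm:rate}). We prove this for attackers who temper logits, as in TSA, and for attackers who only alter labels.

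\noindent\textbf{The exact constant:} For $n=o(\log K)$ we determine the error up to a factor $1+o(1)$ (Theorem~\ref{thm:exact}). The attacker fraction enters through an arcsine, and the number of classes through the zero-free sector of the softmax normalizer, which we compute exactly.

\noindent\textbf{Optimal attack and defense:} The attack interleaves hot and cold clients on an explicit grid. The defense against label tempering uses convex programs and needs neither trusted data nor the distribution of the logits.

\noindent\textbf{An exponential separation:} Against the same attackers, accuracy has a polynomial sample cost and calibration an exponential one (Corollary~\ref{cor:ece} and Proposition~\ref{prop:acc}).

\section{Background and Related Work}

\subsection{Attacks and Defenses in Federated Learning}

Robust aggregation limits the influence of arbitrary clients~\cite{krum,yin}. When a constant fraction of clients is arbitrary, estimation error of order $1/\sqrt n$ remains however many clients take part~\cite{yin,qv}. Federated calibration has been studied with honest clients~\cite{fedcal}, and conformal coverage with Byzantine ones~\cite{lari}. The theorem in~\cite{lee} bounds gradient norms during the attack. It does not address what a defense can achieve.

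\subsection{Model Confidence and Calibration}

We take logits in $V=\{z\in\R^C:\sum_jz_j=0\}$ and write
\[
\pi_j(z)=\frac{e^{z_j}}{\sum_le^{z_l}},\qquad q(z)=\max_j\pi_j(z).
\]
Post-hoc temperature scaling~\cite{guo} replaces $z$ by $e^sz$ for a fitted scalar $s$. More generally, a \emph{recalibrator} keeps the predicted class and reports a confidence $\hat c(z)$. Let $I$ indicate a correct prediction. For a partition of $[0,1]$ into bins $\mathcal B$, the expected calibration error is
\[
\mathrm{ECE}=\sum_{\mathcal B}\big|\E[(I-\hat c(Z))\mathbf 1\{\hat c(Z)\in\mathcal B\}]\big|.
\]
Our results hold for every choice of bins.

\subsection{Estimation under Structured Contamination}

The closest theory concerns \emph{mean-shift contamination}, where outliers are translates of the clean distribution. Fourier methods for estimating the clean parameter appear in~\cite{caijin}. For Gaussian data, Carpentier et al.~\cite{cdrv} found the rate for one-sided shifts, and Kotekal and Gao~\cite{kg} for arbitrary shifts. Later work treats higher dimensions and other base distributions~\cite{dikp,dikl}. These results concern translation families and do not give sharp constants. Label tempering is not a translation family, and its inputs have an arbitrary density.

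We use several existing ideas. Accepting a parameter when a Fourier statistic lies in a disc of radius $\alpha$ is the idea behind the estimator of~\cite{kg}. Choosing a linear estimator by convex programming is classical~\cite{jn}. Polynomial tests on binomial counts follow~\cite{vkvk}. The grid in our attack comes from the interpolation formulas behind Bernstein's inequality~\cite{boas}. Zeros of a partition function at complex temperature are known in physics as Fisher zeros~\cite{fisher}.

\section{Threat Model}

\noindent\textbf{Goals and Capability.}
A trained network is fixed. On honest data, its logits $Z$ and the label $Y$ satisfy $Y\mid Z\sim\pi(e^{s_*}Z)$ for an unknown $s_*\in S=[-1,1]$. The server wants $s_*$, and the attackers want to hide it. An attacker with temperature $\tau>0$ acts in one of two ways.

\noindent$\bullet$ \emph{Logit tempering.} It holds clean pairs $(Z,Y)$ and behaves as an honest client would on $(Z/\tau,Y)$. This is the loss modification used by TSA. We omit TSA's optional rescaling of the learning rate.

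\noindent$\bullet$ \emph{Label tempering.} It keeps $Z$ and redraws $Y$ from $\pi(\tau e^{s_*}Z)$. This is a label-poisoning adversary of the kind that~\cite{lee} leaves to future work.

In both cases client $k$ behaves as if $Y\mid Z\sim\pi(e^{s_k}Z)$. Here $s_k=s_*$ for an honest client and $s_k=s_*+\log\tau$ for an attacker.

\noindent\textbf{Assumptions.}
The server has no trusted examples. We let it see every pair on which a client bases its messages. Our lower bounds therefore cover every aggregation rule and every interactive protocol run on these pairs.

\section{Optimal Attack and Defense}

\subsection{Rationale}

The following sketch explains the answer, and the Appendix gives the proofs. Suppose a statistic has mean $e^{i\Omega s}$ on a client with parameter $s$. In its average over clients, the honest clients contribute a vector of length $1-\alpha$ and phase $\Omega s_*$. The attackers add a vector of length at most $\alpha$. They can rotate the sum by at most
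\[
\vartheta_\alpha=\arcsin\frac{\alpha}{1-\alpha},
\]
so the phase reveals $s_*$ to within $\vartheta_\alpha/\Omega$.

The server thus wants a high frequency $\Omega$. If the likelihood is analytic in the strip $|\mathrm{Im}\,s|<\varphi$ and no further, such a statistic has size about $e^{\varphi\Omega}$. Averaging over $K$ clients tolerates size $\sqrt K$, which gives $\Omega\approx\log K/(2\varphi)$. The softmax is analytic until its normalizer vanishes. This first happens at the angle
\[
\varphi_C=\arctan\frac{\pi}{\log(C-1)},\qquad \varphi_2=\frac\pi2,
\]
when one class leads and all the others are tied.

\subsection{Overall Workflow}
\label{sec:workflow}

We describe the defense against label tempering, which uses one pair $(Z_k,Y_k)$ per client. Let $I_k$ indicate that $Y_k$ is the top class of $Z_k$.

First, for each pair $s,s'\in S\cap K^{-1}\mathbb Z$, the server considers functions
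\[
F(\sigma)=v_0+\sum_{k=1}^Kv_k\,q(e^\sigma Z_k).
\]
It chooses the real weights by solving the convex program
\begin{equation}\label{eq:program}
\begin{gathered}
\text{maximize }F(s)-F(s')\text{ subject to}\\
\sup_{\sigma\in\R}|F(\sigma)|\le1,\qquad \sum_{k\ge1}v_k^2\le(\log K)^{-2}.
\end{gathered}
\end{equation}
Next, it evaluates $T=v_0+\sum_kv_kI_k$ for each solution. It accepts a candidate $\sigma\in S$ if every solution satisfies
\[
|T-(1-\alpha)F(\sigma)|\le\alpha+(\log K)^{-1/4}.
\]
Finally, it outputs the midpoint of the smallest interval containing the accepted candidates, or $0$ if there are none.

\subsection{Theoretical Minimax Analysis}

\begin{assumption}[Clients]\label{ass:clients}
The parameters $s_1,\dots,s_K$ are drawn independently from $G=(1-\alpha)\delta_{s_*}+\alpha Q$. Here $\alpha\in(0,1/2)$ is fixed and known, and $Q$ is an arbitrary unknown distribution on $\R$. Given $s_k=s$, client $k$ reveals $n$ independent pairs with law $P_s$.
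\end{assumption}

\begin{assumption}[Logits]\label{ass:logits}
Under label tempering, $P_s$ draws $Z\sim\nu$ and $Y\sim\pi(e^sZ)$, where $\nu$ has a positive continuous density on $V$. Under logit tempering, $P_s$ draws a nondegenerate Gaussian $X\sim\mathcal N(0,\Sigma)$ on $V$, draws $Y\sim\pi(X)$, and sets $Z=e^{-s}X$. The server may know $\nu$ or $\Sigma$.
\end{assumption}

The minimax error $R(n,K)$ is the infimum of all $r$ for which some estimator satisfies $\Pr(|\hat s-s_*|>r)\le0.1$ for every $s_*\in S$ and every $Q$. Logarithms are natural.

\begin{theorem}[Exact minimax error]\label{thm:exact}
Suppose Assumptions~\ref{ass:clients}--\ref{ass:logits} hold, $K\to\infty$, and $1\le n=o(\log K)$. Then
\[
R(n,K)=\frac{2\varphi\,\vartheta_\alpha+o(1)}{\log K},
\]
where $\varphi=\varphi_C$ under label tempering and $\varphi=\min\{\varphi_C,\pi/4\}$ under logit tempering. Under label tempering, the defense of Section~\ref{sec:workflow} attains this error, and the lower bound holds for every $\nu$.
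\end{theorem}

In this regime, one example per client is asymptotically as good as $n$. Larger local datasets help once $n$ reaches order $\log K$.

\begin{theorem}[All local sample sizes]\label{thm:rate}
Under Assumptions~\ref{ass:clients}--\ref{ass:logits}, for both attacks, all sufficiently large $K$, and all $n\ge1$,
\[
R(n,K)\asymp\frac1{\sqrt{n\log K}+\log K}.
\]
The implied constants and the threshold on $K$ depend only on $\alpha$, $C$, and $\nu$ or $\Sigma$.
\end{theorem}

Arbitrary clients force an error of order $1/\sqrt n$. For $n\ge\log K$, restricting them to choosing a temperature improves this by only a factor of order $\sqrt{\log K}$.

\section{Implications}

\noindent\textbf{Post-hoc calibration.}
The lower bound is not specific to fitting a temperature. It applies equally to Platt scaling, isotonic regression, and histogram binning. Let $A(s)=\E_\nu q(e^sZ)$.

\begin{corollary}\label{cor:ece}
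Under label tempering with $n=o(\log K)$, the smallest ECE on honest data that any procedure for choosing a recalibrator can guarantee with probability $0.9$ is
\[
\frac{2\varphi_C\,\vartheta_\alpha\max_{s\in S}A'(s)+o(1)}{\log K}.
\]
For general $n$ it has the order given in Theorem~\ref{thm:rate}.
\end{corollary}

\noindent\textbf{Accuracy versus calibration.}
Accuracy is cheap against the same attackers, even when the classifier itself must be learned from inputs $x$.

\begin{proposition}\label{prop:acc}
Suppose clients share an input distribution and use label tempering on an unknown logit map $z(x)$. Suppose $\arg\max_jz_j(x)$ belongs to a class of classifiers whose error sets have VC dimension $v\ge1$. Then minimizing training error on one example per client gives honest excess error $O(\sqrt{v/K})$ with probability $0.9$.
\end{proposition}

For fixed $n$, excess error $\eps$ thus needs $O(v/\eps^2)$ clients. By Corollary~\ref{cor:ece}, ECE $\eps$ needs $\exp(\Theta(1/\eps))$ clients, even if the classifier is given.

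\noindent\textbf{Number of classes.}
More classes help the defender, since $\varphi_C\sim\pi/\log C$ (Table~\ref{tab}). The two attacks have the same constant exactly when $C\ge25$.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Classes $C$ & 2 & 10 & 100\\
\midrule
Label tempering & 1.07 & 0.65 & 0.41\\
Logit tempering & 0.53 & 0.53 & 0.41\\
\bottomrule
\end{tabular}
\caption{The limit of $R(n,K)\log K$ with 25\% attackers.}
\label{tab}
\end{table}

\noindent\textbf{Choice of attacker temperatures.}
To shift a plain average, attackers should push in one direction~\cite{lee}. Our optimal attack instead places them on both sides of the honest temperature, mostly within $O(R(n,K))$ of it in log scale. It uses many temperatures, and this is necessary. If the attackers share a fixed number $\ell$ of temperatures and $n\ge2\ell+1$, the server achieves error $O(K^{-1/(4\ell+2)})$ (Appendix~\ref{app:cor}).

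\noindent\textbf{Gaussian mean shifts.}
Our lemmas also sharpen the rate of~\cite{kg} to an exact constant, for random shifts and fixed $\alpha$.

\begin{corollary}\label{cor:gauss}
If $n=1$ and $P_s=\mathcal N(s,1)$ in Assumption~\ref{ass:clients}, then $R(1,K)=(\vartheta_\alpha+o(1))/\sqrt{\log K}$.
\end{corollary}

\section{Discussion}

\noindent\textbf{Training and Non-IID Clients.}
For a linear softmax model, the tempered loss on $(x,y)$ equals the ordinary loss on $(x/\tau,y)$ at every parameter value. With Gaussian features of unknown scale, our logit-tempering lower bounds therefore apply to entire training protocols (Appendix~\ref{app:lower}). Under label tempering, Theorem~\ref{thm:exact} also allows randomly drawn client-specific input distributions. Its proof needs only that a client's logits are independent of $s_k$ and that the first has law $\nu$.

\noindent\textbf{Practical Limitations.}
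The upper bounds assume that one temperature calibrates the honest model and that attackers choose temperatures independently of their inputs. They do not protect against arbitrary Byzantine behavior. The logit-tempering results assume Gaussian logits. All constants are asymptotic, and we report no experiments.

\noindent\textbf{Future Work.}
We have not determined the exact constant when $n$ is of order $\log K$ or larger. It also remains open for logits with bounded support, where we expect it to depend on more of the zero set than its smallest angle.

\section{Conclusion}

We determined how well a server can recover honest confidence from clients who may have changed their temperature. Recovery is possible for every attacker fraction below one half, but its error decreases only logarithmically with the number of clients. In this model, calibration is exponentially more expensive to defend than accuracy.

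\begin{thebibliography}{99}
\bibitem{lee} K. Lee, J. Jin, J. Park, S. Kim, and J. Ko, ``Temperature scaling attack disrupting model confidence in federated learning,'' arXiv:2602.06638, 2026.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' \emph{NeurIPS}, 2017.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' \emph{ICML}, 2018.
\bibitem{qv} M. Qiao and G. Valiant, ``Learning discrete distributions from untrusted batches,'' \emph{ITCS}, 2018.
\bibitem{fedcal} H. Peng, H. Yu, X. Tang, and X. Li, ``FedCal: Achieving local and global calibration in federated learning via aggregated parameterized scaler,'' \emph{ICML}, 2024.
\bibitem{lari} E. Lari, R. Arablouei, and S. Werner, ``Communication-efficient Byzantine-robust federated conformal prediction via partial sharing,'' arXiv:2602.18396, 2026.
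\bibitem{guo} C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger, ``On calibration of modern neural networks,'' \emph{ICML}, 2017.
\bibitem{caijin} T. T. Cai and J. Jin, ``Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing,'' \emph{Ann. Statist.}, 2010.
\bibitem{cdrv} A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, ``Estimating minimum effect with outlier selection,'' \emph{Ann. Statist.}, 2021.
\bibitem{kg} S. Kotekal and C. Gao, ``Optimal estimation of the null distribution in large-scale inference,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{dikp} I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, ``Efficient multivariate robust mean estimation under mean-shift contamination,'' \emph{ICML}, 2025.
\bibitem{dikl} I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, ``Sample complexity bounds for robust mean estimation with mean-shift contamination,'' preprint, 2026.
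\bibitem{jn} A. Juditsky and A. Nemirovski, ``Nonparametric estimation by convex programming,'' \emph{Ann. Statist.}, 2009.
\bibitem{vkvk} R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' \emph{ICML}, 2019.
\bibitem{boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{fisher} M. E. Fisher, ``The nature of critical points,'' \emph{Lectures in Theoretical Physics}, vol. 7C, 1965.
\bibitem{dl} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{wy} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, 2020.
\end{thebibliography}

\section*{Ethics Considerations}
This work is mathematical and involves no data or deployed system. It gives an optimal version of a published attack together with a matching defense.

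\appendix
\section*{Additional Theoretical Details}

Throughout, $B$ denotes a constant that may change between uses and does not depend on $n$ or $K$. We write $d=C-1$.

\subsection{The Zero-Free Sector of the Softmax}

\begin{lemma}\label{lem:sector}
There is a function $m$, bounded on compact subsets of $[0,\varphi_C)$ and satisfying $m(y)=1+O(y^2)$, such that
\[
|\pi_j(e^{\pm iy}z)|\le m(y)\,\pi_j(z\cos y)
\]
for all $z\in V$, all $j$, and all $0\le y<\varphi_C$.
\end{lemma}

\begin{proof}
Let $\kappa=\tan y>0$ and $t_l=(\max_jz_j-z_l)\cos y\ge0$. Put $D=\sum_le^{-(1+i\kappa)t_l}$. The ratio to be bounded is $\sum_le^{-t_l}/|D|$. One $t_l$ is zero, so the numerator lies in $[1,C]$. Define
\[
g(t)=\mathrm{Re}\big[(1+i/\kappa)e^{-(1+i\kappa)t}\big].
\]
Then $g(0)=1$ and $g'(t)=-(\kappa+1/\kappa)e^{-t}\sin\kappa t$. The minimum of $g$ on $[0,\infty)$ is therefore $g(\pi/\kappa)=-e^{-\pi/\kappa}$. Hence
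\[
|1+i/\kappa|\,|D|\ge\sum_lg(t_l)\ge1-(C-1)e^{-\pi/\kappa},
\]
which is positive exactly when $y<\varphi_C$. For small $y$, use $\cos\kappa t\ge1-\kappa^2t^2/2$ and $t^2e^{-t}\le1$ to get $\mathrm{Re}\,D\ge(1-C\kappa^2)\sum_le^{-t_l}$.
\end{proof}

The sector cannot be enlarged. If one logit exceeds all others by $1$, the normalizer at inverse temperature $t$ is a nonzero multiple of $1+(C-1)e^{-t}$. This vanishes at $t=\log(C-1)+i\pi$, which has argument $\varphi_C$.

\subsection{Lower Bounds}
\label{app:lower}

Let $p_s(x)$ be the density of a client's entire dataset $x$, and let $p_G=\int p_s\,dG(s)$.

\begin{lemma}\label{lem:hide}
Suppose that for almost every $x$, the map $s\mapsto p_s(x)$ is holomorphic and bounded on the strip $|\mathrm{Im}\,s|\le y$. Suppose that for some $M\ge1$ and $c\in\R$,
\begin{equation}\label{eq:dom}
|p_{s\pm iy}(x)|\le M\,p_{s+c}(x)\qquad(s\in\R).
\end{equation}
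Let $0<\eta<\alpha$, $\Omega\ge2/y$, and $h=\Omega^{-1}\arcsin\frac{\alpha-\eta}{1-\alpha}$. Then there are distributions $G_\pm=(1-\alpha)\delta_{\pm h}+\alpha Q_\pm$ with
\[
|p_{G_+}-p_{G_-}|\le11\,M\eta^{-1}e^{-\Omega y}\,p_{G_-}.
\]
\end{lemma}

\begin{proof}
Put $x_k=(k+\frac12)\pi/\Omega$ for $k\ge0$, and note that $h<x_0$. The functions $\sin(x_k\xi)$ form an orthogonal basis of $L^2(0,\Omega)$. Expanding in it gives, for $|\xi|\le\Omega$,
\[
\sin(h\xi)=\sum_{k\ge0}b_k\sin(x_k\xi),\quad b_k=\frac{2(-1)^kh\cos\Omega h}{\Omega(x_k^2-h^2)}.
\]
The series converges uniformly. At $\xi=\Omega$ it yields $\sum_k|b_k|=\sin\Omega h$. Thus the signed measure
\[
\mu=\delta_h-\delta_{-h}-\sum_kb_k(\delta_{x_k}-\delta_{-x_k})
\]
has a Fourier transform that vanishes on $[-\Omega,\Omega]$ and is bounded by $4$.

Let $w(s)=e^{-s^2/(2y^2)}$, so that $w(h)\ge1/2$. Let $\rho^+$ and $\rho^-$ be the positive and negative parts of
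\[
\sum_kb_k\frac{w(x_k)}{w(h)}(\delta_{x_k}-\delta_{-x_k}).
\]
They have a common mass $m_0\le\sin\Omega h$. Hence $\eta'=\alpha-(1-\alpha)m_0\ge\eta$. Define
\[
G_\pm=(1-\alpha)(\delta_{\pm h}+\rho^\mp)+\eta'\mathcal N(c,y^2).
\]
These have the required form, and $G_+-G_-=(1-\alpha)w\mu/w(h)$.

Fix $x$, and put $f(s)=w(s)p_s(x)$ and $\bar p=p_{\mathcal N(c,y^2)}(x)$. Shift the Fourier integral of $f$ to $\mathrm{Im}\,s=\pm y$. Using $|w(s\pm iy)|=e^{1/2}w(s)$ and~\eqref{eq:dom},
\[
|\hat f(\xi)|\le e^{-|\xi|y}\,e^{1/2}M\sqrt{2\pi}\,y\,\bar p.
\]
Fourier inversion now gives
\[
\Big|\int f\,d\mu\Big|\le\frac4{2\pi}\int_{|\xi|>\Omega}|\hat f(\xi)|\,d\xi\le5.5\,Me^{-\Omega y}\bar p.
\]
The claim follows from $w(h)\ge1/2$ and $p_{G_-}(x)\ge\eta\bar p$.
\end{proof}

Take $\eta=1/\log K$ and $\Omega y=\frac12\log K+\log M+2\log\log K$. The $\chi^2$ divergence for one client is then at most $121/(K\log^2K)$. The total variation distance between the two laws of all $K$ clients therefore tends to zero. An estimator with error below $h$ would distinguish them. Provided $h\le1$, we obtain
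\begin{equation}\label{eq:lb}
R(n,K)\ge\frac{(\vartheta_\alpha-o(1))\,y}{\frac12\log K+\log M+2\log\log K}.
\end{equation}
The construction can be translated to any interior point of $S$.

\paragraph{Label tempering}
Relative to the law of the logits, the density is $\prod_{i\le n}\pi_{Y_i}(e^sZ_i)$. By Lemma~\ref{lem:sector}, the hypotheses of Lemma~\ref{lem:hide} hold for $y<\varphi_C$, with $c=\log\cos y$ and $M=m(y)^n$.

\paragraph{Logit tempering}
Write $\|x\|^2=x^\top\Sigma^{-1}x$. Up to a constant, one pair $(z,j)$ has density
\[
e^{sd}\exp(-e^{2s}\|z\|^2/2)\,\pi_j(e^sz).
\]
For $z\ne0$ and $y<\min\{\varphi_C,\pi/4\}$, this is holomorphic and bounded on the strip. Put $b=\cos2y$, $c=\log b$, and $x=e^sz$. We have $0\le\cos y-b\le1-b$ and
\[
|\partial_t\log\pi_j(tx)|\le\max_lx_l-\min_lx_l\le B\|x\|.
\]
By Lemma~\ref{lem:sector}, the ratio in~\eqref{eq:dom} for one pair is at most
\begin{align*}
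&m(y)b^{-d}\exp\big((1-b)(B\|x\|-b\|x\|^2/2)\big)\\
&\qquad\le m(y)b^{-d}\exp\big((1-b)B^2/(2b)\big).
\end{align*}
This is finite, and it is $1+O(y^2)$ for small $y$. The same calculation applies if a client reveals a Gaussian feature vector of which the logit is a fixed linear image. In that case $d$ is the fixed feature dimension.

\paragraph{Conclusion}
For both attacks and each fixed $y<\varphi$, we have $\log M=O(n)$. If $n=o(\log K)$, letting $y\uparrow\varphi$ in~\eqref{eq:lb} proves the lower bound of Theorem~\ref{thm:exact}. For Theorem~\ref{thm:rate}, take $y=y_0\min\{1,\sqrt{\log K/n}\}$ with a small constant $y_0$. Then $\log M=O(ny^2)=O(\log K)$, and~\eqref{eq:lb} gives the stated order. \hfill$\square$

\subsection{From Tests to Estimates}

A \emph{test} is a number $T\in\mathbb C$ together with a function $F:\R\to\mathbb C$ satisfying $|F|\le1$. Fix a tolerance $\eps_0$. The test is \emph{accurate} if $|T-\int F\,dG|\le\eps_0$. It \emph{separates} $s$ and $s'$ if
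\[
|F(s)-F(s')|>\frac{2\alpha+2\eps_0}{1-\alpha}.
\]

\begin{lemma}\label{lem:tests}
Suppose every test in a family is accurate, and every pair in $S$ at distance at least $\Delta$ is separated by one of them. Accept $s\in S$ if $|T-(1-\alpha)F(s)|\le\alpha+\eps_0$ for all tests. Then the midpoint of the smallest interval containing the accepted points is within $\Delta/2$ of $s_*$.
\end{lemma}

\begin{proof}
Since $|\int F\,dQ|\le1$, the point $s_*$ is accepted. By the triangle inequality, no two accepted points are separated. The accepted set thus has diameter at most $\Delta$.
\end{proof}

In the next two subsections, fix $\theta\in(2\vartheta_\alpha,\pi)$, so that $2\sin(\theta/2)>2\alpha/(1-\alpha)$. We use $\eps_0=(\log K)^{-1/4}$.

\subsection{Upper Bound for Label Tempering}
\label{app:label}

\begin{lemma}\label{lem:wave}
For every $\eps>0$ there is $B$ with the following property. For all $s,s'\in S$ at distance $\Delta>0$, there are $v_0\in\R$ and $H:V\to\R$ with
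\[
\|H\|_\infty\le B\exp\big((\varphi_C+\eps)\theta/\Delta\big)
\]
such that $f(\sigma)=v_0+\int H(z)q(e^\sigma z)\,d\nu(z)$ satisfies $\sup_\R|f|\le1$ and $f(s)-f(s')\ge2\sin(\theta/2)-\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: pairs at distance at least a fixed $\Delta_0$.}
We show that the functions $f$ with bounded $H$ are dense in $C([-\infty,\infty])$. Suppose a signed measure $\mu$ annihilates all of them. Then $\int q(e^\sigma z)\,d\mu(\sigma)=0$ for almost every $z$, and by continuity for every $z$ with a unique top class.

Taking all gaps to the top logit equal to $e^r$ gives
\[
\int\Psi(r+\sigma)\,d\mu(\sigma)=0,\qquad\Psi(r)=\frac1{1+(C-1)e^{-e^r}}.
\]
Differentiate in $r$. The function $\Psi'$ is positive and decays exponentially, so its Fourier transform is analytic and nonzero almost everywhere. Hence $\mu$ vanishes on $\R$. It also annihilates $1$ and $\Psi$, and $\Psi(-\infty)\ne\Psi(\infty)$, so $\mu=0$.

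Density follows from the Hahn--Banach theorem. Each pair therefore has an $f$ with $|f|\le1$ and $f(s)-f(s')>2-\eps$. By compactness, finitely many such $f$ cover all pairs with $\Delta\ge\Delta_0$. It remains to treat $\Delta\to0$.

\emph{Step 2: coordinates and poles.}
Consider logits with $z_1-z_j=e^ru_j$ for $j\ge2$, where $u_2=1$ and $(u_3,\dots,u_C)\in U=[1-\gamma,1+\gamma]^{C-2}$ for a small $\gamma$. For $C=2$, the set $U$ is a point. Then
\[
q(e^\sigma z)=\frac1{D_u(e^{r+\sigma})},\qquad D_u(t)=1+\sum_{j\ge2}e^{-tu_j}.
\]
The density of $(r,u)$ is bounded below on compact sets. Let $W_u(r)$ be a bounded weight supported in a fixed compact set. Dividing it by this density realizes the function
\[
\sigma\mapsto\operatorname*{avg}_{u\in U}\int\frac{W_u(r)}{D_u(e^{r+\sigma})}\,dr
\]
with $v_0=0$ and $\|H\|_\infty\le B\|W\|_\infty$.

Let $C\ge3$. At $u=(1,\dots,1)$, the zeros of $D_u$ are $\log(C-1)+i\pi k$ for odd $k$. Fix $\psi$ strictly between the arguments for $k=1$ and $k=3$. In the sector $0\le\arg t\le\psi$, we have $D_u(t)\to1$ as $|t|\to\infty$, uniformly in $u$.

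For small $\gamma$, Rouch\'e's theorem shows that $D_u$ has exactly one zero $\rho_u=e^{\ell_u+i\phi_u}$ in this sector. This zero is simple and continuous in $u$, and $\phi_u\to\varphi_C$ as $\gamma\to0$. Also, $1/D_u$ is uniformly bounded on the ray $\arg t=\psi$. For $C=2$, take $\rho_u=i\pi$ and $\psi=3\pi/4$.

\emph{Step 3: a localized wave.}
Put $\Omega=\theta/\Delta$ and $a=\lambda\Omega$, where $\lambda\le1/2$ is a small constant. With $x=r-\ell_u+s$, define
\begin{align*}
W_u(r)={}&\frac{\rho_uD_u'(\rho_u)}{2\pi i}\,e^{\Omega\phi_u+a\phi_u^2/2}\\
&\times\exp\big(i(\Omega+a\phi_u)x-ax^2/2\big).
\end{align*}
Move the integral over $r$ to the line $\mathrm{Im}\,r=\psi$. On that line it is at most
\[
Ba^{-1/2}\exp\big(-\Omega(\psi-\phi_u)+a(\psi-\phi_u)^2/2\big).
\]
This tends to zero as $\Omega\to\infty$, uniformly in $u$, $s$, and $\sigma$.

Write $\zeta=\sigma-s$. The pole from $\rho_u$ lies at $x=i\phi_u-\zeta$, and $1/D_u(e^{r+\sigma})$ has residue $1/(\rho_uD_u'(\rho_u))$ there. Its contribution is exactly
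\[
\omega(\zeta)=\exp(-i\Omega\zeta-a\zeta^2/2).
\]
For $C\ge3$ there is no other pole.

For $C=2$, the zeros $i\pi k$ add
\[
\sum_{k\ge3\text{ odd}}k^{-1}\omega(\zeta-\log k).
\]
To justify this, close the contour along $|t|=2\pi j$ with integer $j\to\infty$, where $1/D_u$ is bounded. The sum is $o(1)$ uniformly for $\zeta\le1/2$, by dominated convergence. The moduli of its terms are unimodal in $k$. Bounding their sum by a maximum plus an integral gives $1/3+\sqrt{2\pi/a}$ for every $\zeta$. Moreover, $\omega(\zeta)=o(1)$ uniformly for $\zeta\ge1/2$.

For every $C$, the resulting complex function $f$ therefore satisfies $\sup|f|\le1+o(1)$. Since $a\Delta^2\to0$, it also satisfies $f(s)=1+o(1)$ and $f(s')=e^{\pm i\theta}+o(1)$.

\emph{Step 4: truncation.}
For real $r$ we have $|W_u(r)|\le Be^{3\Omega-ax^2/2}$ and $0<1/D_u\le1$. Restricting $W_u$ to the fixed range $|x|\le\sqrt{8/\lambda}$ thus changes $f$ by $o(1)$ uniformly. For small $\gamma$ and $\lambda$, we also have $|W_u|\le Be^{(\varphi_C+\eps)\Omega}$. Finally, multiply $f$ by a unit complex number, take its real part, and divide by $1+o(1)$.
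\end{proof}

\paragraph{Proof of the upper bound}
Given the logits, the $I_k$ are independent with means $\int q(e^\sigma Z_k)\,dG(\sigma)$. The solutions of~\eqref{eq:program} depend only on the logits. By Hoeffding's inequality, each test is inaccurate with probability at most $2\exp(-2\log^{3/2}K)$. All $O(K^2)$ tests are thus accurate with probability tending to one.

Fix a small $\eps>0$ and put
\[
\Delta_K=\frac{(\varphi_C+\eps)\theta}{(\frac12-\eps)\log K}.
\]
For a grid pair at distance at least $\Delta_K$, Lemma~\ref{lem:wave} gives $\|H\|_\infty\le BK^{1/2-\eps}$. The weights $v_k=H(Z_k)/K$ then satisfy the norm constraint for large $K$.

We claim that their function $F$ is uniformly within $\eps$ of $f$. Treat the positive and negative parts of $H$ separately. For each part, the empirical and population functions are monotone in $\sigma$, and the latter is continuous. It suffices to compare them at $O(\|H\|_\infty/\eps+1)$ points of $[-\infty,\infty]$ between which the population function increases by at most $\eps/4$. Hoeffding's inequality bounds the probability of an error above $\eps/4$ at one point by $2\exp(-K^{2\eps}/B)$. The claim therefore holds for all these grid pairs with probability tending to one.

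Now $F/(1+\eps)$ is feasible in~\eqref{eq:program}, so the optimal value is at least
\[
\frac{2\sin(\theta/2)-3\eps}{1+\eps}>\frac{2\alpha}{1-\alpha}.
\]
Since $|\partial_\sigma q(e^\sigma z)|\le C$, every feasible $F$ is $O(\sqrt K)$-Lipschitz. Rounding to the grid changes it by $o(1)$. All pairs in $S$ at distance at least $\Delta_K+2/K$ are therefore separated. Lemma~\ref{lem:tests} bounds the error by $\Delta_K/2+1/K$. Let $\eps\downarrow0$ and then $\theta\downarrow2\vartheta_\alpha$. The estimator depends on neither. \hfill$\square$

\subsection{Upper Bound for Logit Tempering}
\label{app:logit}

Fix $\eps>0$. For all $\Omega$ above some constant $\Omega_0>0$, we construct a statistic $h_\Omega$ of one pair with
\begin{equation}\label{eq:pure}
\E_{P_\sigma}h_\Omega=e^{-i\Omega\sigma}\quad(\sigma\in\R),\qquad|h_\Omega|\le e^{(\varphi+\eps)\Omega}.
\end{equation}
If $\varphi=\pi/4$, take $h_\Omega=\|Z\|^{i\Omega}/\E\|X\|^{i\Omega}$. Since $\|X\|^2\sim\chi^2_d$, Stirling's formula gives
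\[
\big|\E\|X\|^{i\Omega}\big|=\frac{|\Gamma(d/2+i\Omega/2)|}{\Gamma(d/2)}\ge B^{-1}e^{-\pi\Omega/4}.
\]

If $\varphi_C<\pi/4$, use the coordinates of Step 2 above, choosing $\psi<\pi/4$. For $X$, the density of $(r,u)$ is a constant multiple of $\exp(dr-\kappa_ue^{2r})$, with $\kappa_u>0$ continuous in $u$. Call this density $g_u(r)$, and put
\[
J_u=\int e^{i\Omega r}\frac{g_u(r)}{D_u(e^r)}\,dr.
\]
Moving the contour to $\mathrm{Im}\,r=\psi$ gives one residue term of modulus at least $B^{-1}e^{-\phi_u\Omega}$ and a remainder $O(e^{-\psi\Omega})$. For small $\gamma$ and large $\Omega$, it follows that $|J_u|\ge e^{-(\varphi_C+\eps/2)\Omega}$. Set
\[
h_\Omega=\frac{\mathbf 1\{Y=1,\ u(Z)\in U\}\,e^{i\Omega r(Z)}}{|U|\,J_{u(Z)}},
\]
with value zero outside the coordinate cone. Since $r(Z)=r(X)-\sigma$ and $u(Z)=u(X)$, this satisfies~\eqref{eq:pure}.

Let $\Omega_K=(\frac12-\eps)\log K/(\varphi+\eps)$. For each $\Omega\in[\Omega_0,\Omega_K]\cap K^{-1}\mathbb Z$, use the client average of $h_\Omega$ as a test, with $F(\sigma)=e^{-i\Omega\sigma}$. By Hoeffding's inequality, all tests are accurate with probability tending to one.

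Consider a pair at distance $\Delta\ge\theta/\Omega_K$. If $\theta/\Delta\ge\Omega_0$, take $\Omega=\theta/\Delta$. Otherwise, take $\Omega\in[\Omega_0,\Omega_0+2\pi/\Delta]$ with $e^{i\Omega\Delta}=-1$. In both cases the nearest grid frequency separates the pair for large $K$. Lemma~\ref{lem:tests} gives error $\theta/(2\Omega_K)$. Letting $\eps\downarrow0$ and $\theta\downarrow2\vartheta_\alpha$ completes the proof of Theorem~\ref{thm:exact}. \hfill$\square$

\subsection{Upper Bound for Large Local Datasets}
\label{app:large}

For $n<\log K$, Theorem~\ref{thm:exact} applied to one pair per client gives the upper bound of Theorem~\ref{thm:rate}. Now let $n\ge\log K$.

Under label tempering, let $N_k$ count the client's correct predictions. Under logit tempering, let it count the logits with $\|Z\|\le1$. In either case $N_k\sim\mathrm{Bin}(n,A(s_k))$ given $s_k$, for a known function $A$ whose derivative is continuous and positive. It suffices to estimate $p_*=A(s_*)$.

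We use two classical facts~\cite{dl}. Jackson's theorem approximates an $L$-Lipschitz function on $[0,1]$ uniformly within $O(L/J)$ by a polynomial of degree $J$. Bernstein's lemma states that a polynomial of degree $J$ bounded by $1$ on $[0,1]$ is bounded by $e^{Jg}$ inside the ellipse $\{(1+\cos(t+ig))/2:t\in\R\}$, for every $g>0$.

\begin{lemma}\label{lem:poly}
Let $P$ be a real polynomial of degree at most $J\le n$ with $|P|\le1$ on $[0,1]$. For $N\sim\mathrm{Bin}(n,p)$, there is an unbiased estimator $\tilde P(N)$ of $P(p)$ with $\E\tilde P(N)^2\le\exp(4e^2J^2/n)$ for all $p$.
\end{lemma}

\begin{proof}
Fix $p\in(0,1)$ and write $N=\sum_iI_i$ with independent Bernoulli variables. Let $U_j$ be the average of $\prod_{i\in\mathcal J}(I_i-p)$ over all subsets $\mathcal J$ of size $j$. Put $\tilde P=\sum_{j\le J}P^{(j)}(p)U_j/j!$. By Taylor's formula this is unbiased at every success probability. Completeness of the binomial family shows that it does not depend on $p$. Orthogonality of the $U_j$ gives
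\[
\E\tilde P^2=\sum_{j\le J}\Big(\frac{P^{(j)}(p)}{j!}\Big)^2\frac{(p(1-p))^j}{\binom nj}.
\]
Write $p=(1+\cos t_0)/2$. Its distance to a point of the ellipse is
\[
\Big|\sin\frac{t+t_0+ig}2\Big|\,\Big|\sin\frac{t-t_0+ig}2\Big|.
\]
Each factor is at least $g/2$, and their sum is at least $|\sin t_0|=2\sqrt{p(1-p)}$. The distance is therefore at least $(g/2)\sqrt{p(1-p)}$. For $j\ge1$, Cauchy's estimate with $g=j/J$ yields
\[
\frac{|P^{(j)}(p)|}{j!}(p(1-p))^{j/2}\le\Big(\frac{2eJ}j\Big)^j.
\]
Since $\binom nj\ge(n/j)^j$ and $j^j\ge j!$, the $j$th summand is at most $(4e^2J^2/n)^j/j!$. Summing proves the bound, and continuity covers $p\in\{0,1\}$.
\end{proof}

Choose a constant $B_0$ with $(1-\alpha)(1-1/(4B_0^2))>1/2$. By Chebyshev's inequality and the law of large numbers, the median of the $N_k/n$ is within $B_0/\sqrt n$ of $p_*$ with probability tending to one. We restrict candidates to this interval around the median.

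Put $J=\lfloor\sqrt{n\log K}/(3e)\rfloor\le n$. Fix a tolerance $\eps_0$ with $2-2\eps_0>(2\alpha+2\eps_0)/(1-\alpha)$. Let $\Delta=B/J$ for a large constant $B$. For each $b\in(\Delta/4)\mathbb Z$, consider the ramp that rises from $-1$ at $b$ to $1$ at $b+\Delta/4$. Jackson's theorem gives a polynomial $P_b$ of degree $J$, bounded by $1$ on $[0,1]$, within $\eps_0$ of this ramp.

Use the client average of $\tilde P_b(N_k)$ as a test whenever the ramp's rising part lies in the candidate interval. These tests separate all candidates at distance at least $\Delta$. When the median is accurate, the tests used belong to a deterministic family of size $O(\sqrt{\log K})$.

By Lemma~\ref{lem:poly}, each average has variance at most $K^{-1/2}$. Chebyshev's inequality and a union bound make all tests accurate with probability tending to one, uniformly in $n$. Lemma~\ref{lem:tests}, applied to the parameter $p$, gives error $O(1/J)$. Projecting onto $A(S)$ and inverting $A$ proves Theorem~\ref{thm:rate}. \hfill$\square$

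\subsection{Proofs of the Implications}
\label{app:cor}

\paragraph{Corollary~\ref{cor:ece}}
The honest accuracy is $A(s_*)$, so every recalibrator has $\mathrm{ECE}\ge|\E_\nu\hat c(Z)-A(s_*)|$. Center the two distributions of Lemma~\ref{lem:hide} at an interior point $s_0\in S$. Their accuracies differ by $(2+o(1))hA'(s_0)$, while $\nu$ is the same. An ECE below half this difference would distinguish them. Choosing $A'(s_0)$ close to its maximum gives the lower bound.

For the upper bound, use $\hat c(z)=q(e^{\hat s}z)$. The difference $\hat c(z)-q(e^{s_*}z)$ has one sign for all $z$. The ECE thus equals $|A(\hat s)-A(s_*)|$ for every binning, and the theorems apply. \hfill$\square$

\paragraph{Proposition~\ref{prop:acc}}
Every positive temperature preserves the top class. The honest Bayes rule is therefore Bayes for each client and for their mixture. The excess error of any classifier under the mixture is at least $1-\alpha$ times its honest excess error. The standard VC bound under the mixture completes the proof. \hfill$\square$

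\paragraph{Few attacker temperatures}
With $\ell$ temperatures, the law of $A(s_k)$ from Appendix~\ref{app:large} has at most $\ell+1$ atoms. For $n\ge2\ell+1$, factorial moments of the $N_k$ estimate its first $2\ell+1$ moments within $O(K^{-1/2})$. Fit an admissible law to these moments.

Proposition~1 of~\cite{wy} states that two $k$-atomic laws on $[-1,1]$ whose first $2k-1$ moments differ by at most $\delta$ are within $O(k\delta^{1/(2k-1)})$ in Wasserstein-1 distance. Any coupling of the fitted and true laws pairs their honest atoms with probability at least $1-2\alpha$. These atoms therefore differ by $O(K^{-1/(4\ell+2)})$. \hfill$\square$

\paragraph{Corollary~\ref{cor:gauss}}
The Gaussian density satisfies~\eqref{eq:dom} with $c=0$ and $M=e^{y^2/2}$. Taking $y=\sqrt{\log K}$ in~\eqref{eq:lb} gives the lower bound. For an observation $X\sim\mathcal N(\sigma,1)$, the statistic $e^{\Omega^2/2-i\Omega X}$ has mean $e^{-i\Omega\sigma}$. The argument of Appendix~\ref{app:logit} with $\Omega_K=\sqrt{(1-2\eps)\log K}$ gives the upper bound. \hfill$\square$

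\end{document}
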